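# A Spectral Condition for Exact Support Selection by Greedy Block Coordinate Descent

Claude

*Autonomous unpublished manuscript*

***Abstract*—The greedy block coordinate descent (GBCD) algorithm for DOA estimation is known to select only true supports from noiseless data when the number of sources $R$ is at most $(1+1/\mu)/2$, where $\mu$ is the mutual coherence of the basis. This paper proves the same conclusion, over the entire run, for up to order $1/\mu^2$ weakly correlated sources of comparable power. We make two assumptions. The Gram matrix of the true steering vectors lies within $1/(30\log_2^{3/2}(8R))$ of the identity. The regularization parameter is at least the noise level plus $(1+\varepsilon)\mu\sqrt R$ times the spectral norm of the source matrix, where $\varepsilon\le1$ measures the conditioning. The factor $1+\varepsilon$ cannot be replaced by a constant below one. Under the same assumptions, the iterates converge linearly at a rate independent of the grid size. For the early-stopped R-GBCD algorithm, a bounded condition number and sources sufficiently strong relative to the noise and the regularization parameter give the same order $1/\mu^2$. The results concern on-grid sources and incoherent bases, such as those of randomly thinned arrays.**

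***Index Terms*—Block coordinate descent, DOA estimation, joint sparsity, mutual coherence, support recovery.**

## I. Introduction

Direction of arrival (DOA) estimation on a grid amounts to locating the nonzero rows of a jointly sparse matrix. Subspace methods such as MUSIC [2] are the classical tools, and $\ell_{2,1}$-norm minimization [3] is the standard sparse alternative. For the latter, Wei, Yuan, and Ling [1] introduced the greedy block coordinate descent (GBCD) algorithm, which updates only the row that would move farthest. Their recovery guarantee [1, Theorem 2] says that, for noiseless data and any positive regularization parameter, GBCD finds only true supports if

$$R\le\frac12\left(1+\frac1\mu\right).\tag{1}$$

With $N$ sensors and at least $2N$ grid points, the Welch bound gives $\mu^2\ge1/(2N)$. Hence (1) allows only $O(\sqrt N)$ sources.

Later analyses of GBCD [4], [5] replace (1) by the requirement that the restricted isometry constant $\delta_{R+1}$ be of order $R^{-1/2}$. For matching pursuit, the classical condition is that of Tropp [6], [7], which bounds the $\ell_1$-norm of the coefficients of each false column on the true ones. None of these conditions benefits from the sources being uncorrelated, although this is the setting of the experiments in [1].

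Diversity among the sources is known to help other methods. Gribonval *et al.* [8] showed this for thresholding and simultaneous orthogonal matching pursuit. Eldar and Rauhut [9] and Obozinski *et al.* [10] showed it for the minimizer of the $\ell_{2,1}$ program. The idea of replacing an $\ell_1$ condition by an $\ell_2$ condition comes from these works, which are the closest to ours. They do not control the path of GBCD, which can revisit rows indefinitely, in a data-dependent order and through a nonlinear shrinkage. Studies of the path of coordinate descent [11], [12] bound the size of the working set, but do not confine it to the true support.

This paper makes three contributions.

1. For well-conditioned true steering vectors, we give a threshold on the regularization parameter above which GBCD never selects a false block. The threshold admits order $1/\mu^2$ weakly correlated sources of comparable power, and its leading constant is optimal. To our knowledge, this is the first such guarantee for the whole run of GBCD beyond order $1/\mu$.
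2. When every source is strong relative to the interference, the noise, and the regularization parameter, we show that the first $R$ iterations find exactly the true support.
3. For a randomly thinned array, a fixed support, and noiseless weakly correlated sources of comparable power, we show that a number of sensors linear in $R$ up to logarithms suffices.

Our main theorem does not contain [1, Theorem 2], which places no lower bound on the regularization parameter. We prove that such a bound is unavoidable in general once $R>1/\mu$.

Section II states the model and the algorithm. Section III gives the main theorem and discusses its tightness. Section IV treats early stopping, Section V treats random arrays, and Section VI concludes. The longer proofs are in the appendices.

We write $\mathbf z^i$ for the $i$-th row of a matrix $\mathbf Z$, and $\mathbf b_i$ for the $i$-th column of $\mathbf B$. The columns indexed by $\Lambda$ form $\mathbf B_\Lambda$. The symbols $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_F$ denote the Euclidean, spectral, and Frobenius norms. The conjugate transpose is $(\cdot)^H$ and the pseudoinverse is $(\cdot)^\dagger$.

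## II. Problem Formulation

The data are $\mathbf X=\mathbf B\mathbf S_0+\mathbf W$, where $\mathbf B\in\mathbb C^{N\times M}$ is the basis matrix and $\mathbf W$ is noise. The matrix $\mathbf S_0\in\mathbb C^{M\times L}$ has $R<M$ nonzero rows, indexed by $\Lambda$. Blocks (rows) in $\Lambda$ are called *true*, and the others *false*.

The columns of $\mathbf B$ have unit norm. Any common column norm reduces to this case by rescaling $\mathbf B$, $\mathbf X$, and the regularization parameter. The mutual coherence is $\mu=\max_{i\ne j}|\mathbf b_i^H\mathbf b_j|$.

For $\lambda>0$, GBCD addresses the problem

$$\min_{\mathbf S}\ \frac12\|\mathbf X-\mathbf B\mathbf S\|_F^2+\lambda\sum_{i=1}^M\|\mathbf s^i\|.\tag{2}$$

Let $c(\mathbf p)=\max(0,1-\lambda/\|\mathbf p\|)$, with $c(\mathbf 0)=0$. The soft-thresholding map $T(\mathbf p)=c(\mathbf p)\mathbf p$ is the proximal map of $\lambda\|\cdot\|$, so it is nonexpansive. Starting from $\mathbf S(0)=\mathbf 0$, iteration $k$ computes

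$$\mathbf p^i(k)=\mathbf s^i(k)+\mathbf b_i^H(\mathbf X-\mathbf B\mathbf S(k)),\qquad \mathbf d^i(k)=T(\mathbf p^i(k))-\mathbf s^i(k).\tag{3}$$

It then selects a block attaining $\rho(k)=\max_i\|\mathbf d^i(k)\|$ and replaces that row by $T(\mathbf p^i(k))$. Ties are broken arbitrarily. If $\rho(k)=0$, no block is selected and the sequence stays constant. The equations $\mathbf d^i=\mathbf 0$, $i=1,\dots,M$, are the optimality conditions of (2).

Throughout, $\mathbf B_\Lambda$ has full column rank. Put $\hat{\mathbf S}=\mathbf B_\Lambda^\dagger\mathbf X$ and

$$\sigma=\|\hat{\mathbf S}\|_2,\qquad \alpha=\min_{i\in\Lambda}\|\hat{\mathbf s}^i\|,\qquad \nu=\max_{j\notin\Lambda}\|\mathbf b_j^H(\mathbf X-\mathbf B_\Lambda\hat{\mathbf S})\|.$$

Without noise, $\hat{\mathbf S}$ consists of the nonzero rows of $\mathbf S_0$, and $\nu=0$. We assume $\mu,\sigma>0$ and define the *interference level*

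$$\omega=\mu\sqrt R\,\sigma.\tag{4}$$

The ratio $\sigma^2/\alpha^2$ is the largest eigenvalue of $\hat{\mathbf S}\hat{\mathbf S}^H$ divided by its smallest diagonal entry. For sources of equal power, it equals $1$ when the waveforms are orthogonal and $R$ when they are fully coherent. By *weakly correlated sources of comparable power* we mean that $\sigma/\alpha$ is bounded by a constant.

## III. Performance Guarantee for the GBCD Algorithm

We first study the algorithm when it is confined to $\Lambda$, and then show that the confinement is never active. This comparison is a familiar device in the analysis of orthogonal matching pursuit [13]. The new step is a bound on the *spectral* norm of the error at every iteration.

### A. Runs on the True Support

A *run on $\Lambda$* is a sequence of $R\times L$ matrices $\mathbf S(k)$ produced by GBCD with $\mathbf B_\Lambda$ in place of $\mathbf B$. Set $\mathbf H=\mathbf B_\Lambda^H\mathbf B_\Lambda-\mathbf I$ and $\mathbf E(k)=\hat{\mathbf S}-\mathbf S(k)$. For such a run, the rows $\mathbf p^i(k)$ form the matrix

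$$\mathbf P(k)=\hat{\mathbf S}+\mathbf H\mathbf E(k)=\mathbf P(0)-\mathbf H\mathbf S(k).\tag{5}$$

Let $\ell=\log_2(8R)$. Our conditioning assumption is that, for some $\delta>0$,

$$\|\mathbf H\|_2\le\delta,\qquad \varepsilon\triangleq30\,\delta\,\ell^{3/2}\le1.\tag{6}$$

It is in force in Lemmas 1–3. Put $\theta=2\delta\ell$ and $K=\lfloor2R\ell\rfloor$. Since $\ell\ge3$,

$$\delta\le\varepsilon/150,\qquad\theta\le\varepsilon/25,\qquad K\ge6R.\tag{7}$$

The *square variation* of a scalar or row-vector sequence on an integer interval $[a,b]$ is

$$V(\mathbf z)=\max_{a\le t_0<\dots<t_q\le b}\Big(\sum_{r=1}^q\|\mathbf z(t_r)-\mathbf z(t_{r-1})\|^2\Big)^{1/2}.$$

For a sequence of matrices or column vectors, we set $V(\mathbf Z)^2=\sum_iV(\mathbf z^i)^2$, so that each row uses its own partition. The functional $V$ is a seminorm that vanishes on constant sequences. The variation of a row does not increase under a nonexpansive map or a nondecreasing change of time.

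*Lemma 1:* If $b-a\le K$, every sequence $\mathbf Z(k)$ of matrices with $R$ rows satisfies $V(\mathbf H\mathbf Z)\le\theta V(\mathbf Z)$ on $[a,b]$.

*Proof:* See Appendix A. ■

The proof is the dyadic argument of Rademacher and Menshov, whose square-variation form appears in [14]. A related logarithm occurs in Oswald's analysis of Gauss–Seidel iterations [15].

To apply Lemma 1, fix a starting time $a$. For $k\ge a$, let $\tau_i(k)$ be the last time in $[a,k)$ at which block $i$ was selected, and put $\chi_i(k)=0$. If there is no such time, put $\tau_i(k)=a$ and $\chi_i(k)=1$. By (3),

$$\mathbf s^i(k)=T\big(\mathbf p^i(\tau_i(k))\big)-\chi_i(k)\,\mathbf d^i(a).\tag{8}$$

Here $\tau_i$ is nondecreasing and $\chi_i$ jumps at most once. Together with the greedy rule, this gives a convergence rate.

*Lemma 2:* For every run on $\Lambda$ and all $k'\ge k$,

$$\|\mathbf S(k')-\mathbf S(k)\|_F\le2\sqrt R\,\sigma\,\theta^{\lfloor k/(3R)\rfloor}.$$

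*Proof:* See Appendix B. ■

For small $k$, the factor $\sqrt R$ in Lemma 2 is exactly the loss that separates $1/\mu$ from $1/\mu^2$. The next lemma removes it in the spectral norm. Take $a=0$ in (8), and let $\mathbf C(k)$ be the diagonal matrix with entries

$$C_{ii}(k)=(1-\chi_i(k))\,c\big(\mathbf p^i(\tau_i(k))\big)\in[0,1].$$

*Lemma 3:* Suppose that $\lambda\ge\omega$ or $\alpha\ge3\omega$. Then every run on $\Lambda$ satisfies, for all $k\ge0$,

$$\big\|\mathbf S(k)-\mathbf C(\min(k,K))\,\hat{\mathbf S}\big\|_2\le\varepsilon\sigma.\tag{9}$$

In particular, $\|\mathbf E(k)\|_2\le(1+\varepsilon)\sigma$.

*Proof:* See Appendix C. ■

### B. Exact Selection at Every Iteration

*Theorem 1:* Suppose that (6) holds and

$$\lambda\ge\nu+(1+\varepsilon)\,\mu\sqrt R\,\|\hat{\mathbf S}\|_2.\tag{10}$$

Then GBCD on the full basis $\mathbf B$ has the following properties.

(a) Every block that it ever selects belongs to $\Lambda$.

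(b) The iterates converge to a minimizer $\mathbf S_*$ of (2), and

$$\|\mathbf S(k)-\mathbf S_*\|_F\le2\sqrt R\,\sigma\,\theta^{\lfloor k/(3R)\rfloor},\qquad\theta\le1/25.\tag{11}$$

(c) Row $i\in\Lambda$ of $\mathbf S_*$ is nonzero whenever $\|\hat{\mathbf s}^i\|>\lambda+(1+\varepsilon)\omega$.

*Proof:* Suppose that only true blocks were selected before time $k$. Each selection also maximized the step length over $\Lambda$. Hence the true rows of $\mathbf S(0),\dots,\mathbf S(k)$ form the beginning of a run on $\Lambda$. For $j\notin\Lambda$,

$$\mathbf p^j(k)=\mathbf b_j^H(\mathbf X-\mathbf B_\Lambda\hat{\mathbf S})+\mathbf b_j^H\mathbf B_\Lambda\mathbf E(k),$$

and therefore

$$\|\mathbf p^j(k)\|\le\nu+\mu\sqrt R\,\|\mathbf E(k)\|_2.\tag{12}$$

Condition (10) implies $\lambda\ge\omega$, so Lemma 3 bounds the right side by $\lambda$. Thus $\mathbf d^j(k)=\mathbf 0$, and $j$ is not selected at time $k$. Induction proves (a).

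By (a) and Lemma 2, the iterates form a Cauchy sequence and satisfy (11). Moreover, $\rho(k)=\|\mathbf S(k+1)-\mathbf S(k)\|_F\to0$. By continuity, all $M$ vectors $\mathbf d^i$ vanish at $\mathbf S_*$, which proves (b).

Finally, (5) and Lemma 3 give $\|\mathbf p^i(k)\|\ge\|\hat{\mathbf s}^i\|-(1+\varepsilon)\omega$ for $i\in\Lambda$. Since $\mathbf s_*^i=\lim_kT(\mathbf p^i(k))$, part (c) follows. ■

*Remark 1:* Consider noiseless data, assume (6), and take $\lambda=\alpha/2$. By Theorem 1, GBCD selects only true blocks and converges to a matrix with support exactly $\Lambda$ whenever

$$R<\frac{\alpha^2}{16\,\sigma^2}\cdot\frac1{\mu^2}.\tag{13}$$

For orthogonal sources of equal power this reads $R<1/(16\mu^2)$. For fully coherent sources of equal power it reads $R<1/(4\mu)$, which has the order of (1).

### C. Tightness

*Proposition 1:* Let $R\ge2$, $0<\mu\le R^{-1/2}$, and $1\le\sigma\le\sqrt R$, and suppose that $\omega=\mu\sqrt R\,\sigma>1$. There is a noiseless problem with these parameters, with $\mathbf H=\mathbf 0$ and $\alpha=1$, in which GBCD first selects a false block if $\lambda<\omega$, and selects no block if $\lambda\ge\omega$.

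*Proof:* Let $\mathbf b_1,\dots,\mathbf b_R,\mathbf v$ be orthonormal, let $\Lambda=\{1,\dots,R\}$, and put

$$\mathbf b_{R+1}=\mu(\mathbf b_1+\dots+\mathbf b_R)+\sqrt{1-\mu^2R}\;\mathbf v.$$

Choose $\hat{\mathbf S}$ with $\hat{\mathbf S}\hat{\mathbf S}^H=(1-t)\mathbf I+t\mathbf 1\mathbf 1^T$, where $t=(\sigma^2-1)/(R-1)$. Its rows have norm one, its spectral norm is $\sigma$, and $\|\mathbf 1^T\hat{\mathbf S}\|=\sqrt R\,\sigma$. Hence $\|\mathbf p^i(0)\|=1$ for $i\in\Lambda$, while $\|\mathbf p^{R+1}(0)\|=\omega>1$. Both claims follow from (3). ■

Thus $1+\varepsilon$ in (10) cannot be replaced by a constant below one. Also, no choice of $\lambda$ succeeds in this example, where $R>\alpha^2/(\sigma^2\mu^2)$, so (13) has the right order. The case $\sigma=\sqrt R$ shows that a lower bound on $\lambda$ is needed in general when $1/\mu<R\le1/\mu^2$.

*Remark 2:* Take the same basis with orthonormal source rows, $1/\mu<R<1/(16\mu^2)$, and $\lambda=1/2$. Then Remark 1 applies. However, $\|\mathbf B_\Lambda^\dagger\mathbf b_{R+1}\|_1=\mu R>1$ and $\delta_{R+1}=\mu\sqrt R>R^{-1/2}$. This case therefore lies outside (1), the condition of [6], and the restricted isometry conditions of [4], [5].

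## IV. R-GBCD Algorithm and Smaller Regularization Parameters

The R-GBCD algorithm of [1] stops as soon as $R$ rows are nonzero. For this version, neither (6) nor a lower bound on $\lambda$ is needed, provided that all sources are strong enough. Strong sources also lower the threshold for the whole run. Let $\kappa=\|\mathbf B_\Lambda\|_2\|\mathbf B_\Lambda^\dagger\|_2$.

*Theorem 2:*

(a) If

$$\alpha>3\kappa\omega+\max(\lambda,\nu),\tag{14}$$

then the first $R$ iterations select each true block exactly once, and R-GBCD returns $\Lambda$.

(b) If (6) holds, $\alpha\ge8\omega$, and $2(\nu+\varepsilon\omega)\le\lambda\le\alpha/2$, then GBCD never selects a false block. It converges as in (11) to a minimizer of (2) with support $\Lambda$.

*Proof:* See Appendix D. ■

For noiseless orthogonal sources of equal power, (14) holds for all sufficiently small $\lambda$ as soon as $R<1/(9\kappa^2\mu^2)$.

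## V. Application to Randomly Thinned Arrays

Place $N$ sensors at positions $x_1,\dots,x_N$, measured in half wavelengths and drawn independently and uniformly from $\{0,\dots,M-1\}$. Use the grid $\cos\phi_i=2i/M-1$, $i=1,\dots,M$. The $n$-th entry of $\mathbf b_i$ is then $N^{-1/2}\exp(-\mathrm j\pi x_n\cos\phi_i)$, where $\mathrm j=\sqrt{-1}$.

*Corollary 1:* Fix $\Lambda$, $\eta\ge1$, and $0<\xi<1/2$, and suppose that

$$N\ge R\,\max\big\{2400\,\ell^3\ln(2R/\xi),\ 256\,\eta^2\ln(4M/\xi)\big\}.\tag{15}$$

With probability at least $1-2\xi$, the following holds for all noiseless data with support $\Lambda$ and $\sigma\le\eta\alpha$, and all $\lambda\in[\alpha/4,\alpha/2]$. GBCD selects only true blocks, and it converges as in (11) to a minimizer with support $\Lambda$.

*Proof:* Up to signs, the rows of $\sqrt N\,\mathbf B$ are independent uniform rows of the $M$-point Fourier matrix. For such a matrix, a fixed $\Lambda$, and $0<\delta<1$, [16, Theorem 12.12] states that

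$$\Pr(\|\mathbf H\|_2>\delta)\le2R\exp\big(-3N\delta^2/(8R)\big).$$

For $\delta=1/(30\ell^{3/2})$, this is at most $\xi$.

For $i\ne i'$, the product $\mathbf b_i^H\mathbf b_{i'}$ is an average of $N$ independent centered variables of modulus one. It depends only on $i-i'$ modulo $M$. Hoeffding's inequality for the real and imaginary parts gives $\Pr(\mu>t)\le4Me^{-Nt^2/4}$. For $t=1/(8\eta\sqrt R)$, this is at most $\xi$.

Outside these two events, (6) holds with $\varepsilon=1$, and $2\omega\le\alpha/4$. Theorem 1 completes the proof. ■

For $M\ge2N$, condition (1) forces $N\ge(2R-1)^2/2$, whereas (15) is linear in $R$ up to logarithms. The constants in (6) and (15) are conservative, so this gain is asymptotic. Corollary 1 is also a statement about one fixed support, while (1) covers all supports at once.

## VI. Conclusion

When the true steering vectors satisfy (6) and the regularization parameter satisfies (10), GBCD selects only true supports and converges linearly. For weakly correlated sources of comparable power, this raises the admissible number of sources from order $1/\mu$ to order $1/\mu^2$. The reason is that every iterate stays close, in spectral norm, to a row-wise shrinkage of the source matrix.

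We do not know whether the logarithmic factor in (6) is necessary for the whole run. Theorem 2(a) shows that it is unnecessary for the first $R$ iterations when all sources are strong. Like (1), our conditions do not give support recovery for a filled array on a finely oversampled grid, where $\mu$ is close to one.

## Appendix A: Proof of Lemma 1

Let $m=\lceil\log_2K\rceil$. Then $m\le\log_2(4R\ell)=\ell+\log_2(\ell/2)\le\sqrt2\,\ell$. After shifting time and extending the sequence by a constant, we may take $[a,b]=[0,2^m]$.

For $0\le h<m$, let $\mathcal Q_h$ be the partition of $[0,2^m]$ into intervals of length $2^h$. Write $\Delta_Q$ for the increment over an interval $Q$. Every subinterval with integer endpoints is a nonoverlapping union of such intervals, with at most two from each $\mathcal Q_h$. Nonoverlapping subintervals use different pieces. The triangle inequality therefore gives, for any row sequence $\mathbf y$,

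$$V(\mathbf y)\le\sqrt2\sum_{h=0}^{m-1}\Big(\sum_{Q\in\mathcal Q_h}\|\Delta_Q\mathbf y\|^2\Big)^{1/2}.$$

Apply this to each row of $\mathbf H\mathbf Z$ and use Minkowski's inequality over the rows:

$$V(\mathbf H\mathbf Z)\le\sqrt2\sum_{h=0}^{m-1}\Big(\sum_{Q\in\mathcal Q_h}\|\mathbf H\Delta_Q\mathbf Z\|_F^2\Big)^{1/2}\le\sqrt2\,m\,\delta\,V(\mathbf Z)\le\theta V(\mathbf Z).$$

The middle step uses $\sum_{Q\in\mathcal Q_h}\|\Delta_Q\mathbf z^i\|^2\le V(\mathbf z^i)^2$. ■

## Appendix B: Proof of Lemma 2

We first analyze one stage. Suppose that $\rho(a)\le u$, where $u>0$. Let $b$ be the first time in $[a,a+3R]$ with $\rho(b)\le\theta u$, or let $b=a+3R$ if there is none.

On $[a,b]$, identity (8) gives $V(\mathbf s^i)\le V(\mathbf p^i)+u$. Hence $V(\mathbf S)\le V(\mathbf P)+\sqrt R\,u$. By (5) and Lemma 1, $V(\mathbf P)\le\theta V(\mathbf S)$. Consequently,

$$V(\mathbf S)\le\frac{\sqrt R\,u}{1-\theta},\qquad V(\mathbf P)\le\frac{\theta\sqrt R\,u}{1-\theta}.\tag{16}$$

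At most $R$ iterations in $[a,b)$ select a block for the first time in that interval. Consider any other iteration $k$. Let $i$ be its block, and let $t\in[a,k)$ be the previous time at which $i$ was selected. Then

$$\theta u<\rho(k)=\|T(\mathbf p^i(k))-T(\mathbf p^i(t))\|\le\|\mathbf p^i(k)-\mathbf p^i(t)\|.$$

For a fixed $i$, these intervals $[t,k]$ do not overlap. The number of such iterations is thus at most $V(\mathbf P)^2/(\theta u)^2\le R/(1-\theta)^2<2R$. It follows that $b-a<3R$, and so $\rho(b)\le\theta u$.

Now put $u_m=(1+\delta)\sigma\theta^m$, and let $k_m$ be the first time with $\rho(k_m)\le u_m$. We have $k_0=0$, because $\rho(0)\le\|\mathbf P(0)\|_2\le(1+\delta)\sigma$. By the stage estimate, $k_m\le3Rm$, and (16) holds on $[k_m,k_{m+1}]$ with $u=u_m$. If the times $k_m$ are bounded, then $\rho$ vanishes at their final value and the run is constant afterwards.

In either case, for $m=\lfloor k/(3R)\rfloor$ and $k'\ge k$, summing over the stages gives

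$$\|\mathbf S(k')-\mathbf S(k)\|_F\le\sum_{r\ge m}\frac{\sqrt R\,u_r}{1-\theta}=\frac{(1+\delta)\sqrt R\,\sigma\,\theta^m}{(1-\theta)^2}\le2\sqrt R\,\sigma\,\theta^m.\qquad■$$

## Appendix C: Proof of Lemma 3

We prove by induction that

$$\|\mathbf S(k)-\mathbf C(k)\hat{\mathbf S}\|_2\le\tfrac34\varepsilon\sigma,\qquad0\le k\le K.\tag{17}$$

Both matrices vanish at $k=0$. Fix $1\le k\le K$ and assume (17) at all earlier times. Since $\|\mathbf I-\mathbf C(t)\|_2\le1$, we have $\|\mathbf E(t)\|_2\le2\sigma$ for $t<k$. All variations below are taken on $[0,k-1]$.

First, we use coherence to bound the variation of each individual row. For $t<t'<k$, the matrix $\mathbf S(t')-\mathbf S(t)$ has at most $t'-t$ nonzero rows and spectral norm at most $4\sigma$. The entries of $\mathbf H$ have modulus at most $\mu$. Hence (5) gives

$$\|\mathbf p^i(t')-\mathbf p^i(t)\|\le4\sigma\mu\sqrt{t'-t}.$$

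Squaring and summing over a partition yields $V(\mathbf p^i)\le4\sigma\mu\sqrt K\le4\sqrt{2\ell}\,\omega$.

Second, we bound the variation of the shrinkage factors. The function $r\mapsto\max(0,1-\lambda/r)$ is constant for $r\le\lambda$, and has slope $\lambda/r^2\le1/r$ for $r>\lambda$.

- If $\lambda\ge\omega$, this function is $1/\omega$-Lipschitz everywhere.
- If $\alpha\ge3\omega$, then (5) gives $\|\mathbf p^i(t)\|\ge\alpha-2\omega\ge\omega$ for $t<k$, and the function is $1/\omega$-Lipschitz on $[\omega,\infty)$.

In both cases,

$$V(c(\mathbf p^i))\le\gamma\triangleq4\sqrt{2\ell},\qquad i\in\Lambda.\tag{18}$$

Third, fix a unit vector $\mathbf w\in\mathbb C^L$. For any rows $\mathbf p$ and $\mathbf p'$,

$$|T(\mathbf p)\mathbf w-T(\mathbf p')\mathbf w|\le|(\mathbf p-\mathbf p')\mathbf w|+|c(\mathbf p)-c(\mathbf p')|\,|\mathbf p'\mathbf w|.$$

Also, $|\mathbf p^i(t)\mathbf w|\le|\mathbf p^i(0)\mathbf w|+V(\mathbf p^i\mathbf w)$ for $t<k$. With (18), this gives

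$$V(T(\mathbf p^i)\mathbf w)\le V(\mathbf p^i\mathbf w)+\gamma\big(|\mathbf p^i(0)\mathbf w|+V(\mathbf p^i\mathbf w)\big).$$

Now apply (8) with $a=0$, and note that $|\mathbf d^i(0)\mathbf w|\le|\mathbf p^i(0)\mathbf w|$. We obtain

$$V(\mathbf s^i\mathbf w)\le(1+\gamma)\big(|\mathbf p^i(0)\mathbf w|+V(\mathbf p^i\mathbf w)\big).$$

Take the Euclidean norm over $i$ and use $\|\mathbf P(0)\mathbf w\|\le(1+\delta)\sigma$. By (5) and Lemma 1, applied to the column sequence $\mathbf S\mathbf w$,

$$V(\mathbf P\mathbf w)\le\theta V(\mathbf S\mathbf w)\le\theta(1+\gamma)\big((1+\delta)\sigma+V(\mathbf P\mathbf w)\big).$$

Since $\ell\ge3$, we have $\theta(1+\gamma)\le12.5\,\delta\ell^{3/2}=5\varepsilon/12\le5/12$. Rearranging gives

$$V(\mathbf P\mathbf w)\le\tfrac57\,\varepsilon(1+\delta)\sigma.\tag{19}$$

To close the induction, let $\tilde{\mathbf P}$ have rows $\mathbf p^i(\tau_i(k))$, where $\tau_i(k)\le k-1$. Then $\mathbf S(k)=\mathbf C(k)\tilde{\mathbf P}$, so

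$$\mathbf S(k)-\mathbf C(k)\hat{\mathbf S}=\mathbf C(k)\big(\mathbf H\hat{\mathbf S}+\tilde{\mathbf P}-\mathbf P(0)\big).$$

The $i$-th entry of $(\tilde{\mathbf P}-\mathbf P(0))\mathbf w$ has modulus at most $V(\mathbf p^i\mathbf w)$. By (7) and (19),

$$\|(\mathbf S(k)-\mathbf C(k)\hat{\mathbf S})\mathbf w\|\le\delta\sigma+V(\mathbf P\mathbf w)\le\Big(\frac1{150}+\frac57\cdot\frac{151}{150}\Big)\varepsilon\sigma\le\frac34\varepsilon\sigma.$$

As $\mathbf w$ was arbitrary, (17) follows.

Finally, let $k>K$. We have $\lfloor K/(3R)\rfloor=\lfloor2\ell/3\rfloor\ge1+\frac23\log_2R$ and $\theta\le1/2$. Lemma 2 and (7) give

$$\|\mathbf S(k)-\mathbf S(K)\|_2\le2\sqrt R\,\sigma\,\theta R^{-2/3}\le2\theta\sigma\le\tfrac14\varepsilon\sigma.$$

Together with (17) at time $K$, this proves (9). The bound on $\mathbf E(k)$ follows from $\|(\mathbf I-\mathbf C(\min(k,K)))\hat{\mathbf S}\|_2\le\sigma$. ■

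## Appendix D: Proof of Theorem 2

*Part (a).* Suppose that the first $k<R$ iterations selected distinct true blocks. Consider one of them, at time $t<k$ and with block $i$. Since $\mathbf s^i(t)=\mathbf 0$, we have $\mathbf p^i(t)=\mathbf b_i^H\mathbf B_\Lambda\mathbf E(t)$. With $c=c(\mathbf p^i(t))\in[0,1]$, every $\mathbf w\in\mathbb C^L$ satisfies

$$\|\mathbf B_\Lambda\mathbf E(t+1)\mathbf w\|^2=\|\mathbf B_\Lambda\mathbf E(t)\mathbf w\|^2-(2c-c^2)|\mathbf p^i(t)\mathbf w|^2.$$

Thus $\|\mathbf B_\Lambda\mathbf E(t)\|_2\le\|\mathbf B_\Lambda\hat{\mathbf S}\|_2$, and so $\|\mathbf E(t)\|_2\le\kappa\sigma$, for all $t\le k$. In particular, every row of $\mathbf H\mathbf E(t)$ has norm at most $\kappa\omega$.

At time $k$, relations (5) and (12) give three bounds.

- A true block not yet selected has $\|\mathbf d^i(k)\|\ge\alpha-\kappa\omega-\lambda$.
- A true block selected at time $t<k$ has $\|\mathbf d^i(k)\|\le\|\mathbf p^i(k)-\mathbf p^i(t)\|\le2\kappa\omega$.
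- A false block has $\|\mathbf d^j(k)\|\le\max(0,\nu+\kappa\omega-\lambda)$.

By (14), the first bound strictly exceeds the other two. Iteration $k$ therefore selects a new true block and makes it nonzero. Induction proves (a).

*Part (b).* By (6) and (7), $\kappa\le\sqrt{(1+\delta)/(1-\delta)}<1.01$. Since $\omega\le\alpha/8$ and $\nu\le\lambda\le\alpha/2$, condition (14) holds. The first $R$ iterations therefore select all the true blocks.

Let $k\ge R$, and suppose that no false block was selected before time $k$. Lemma 3 applies because $\alpha\ge3\omega$. With (5), it gives

$$\|\mathbf p^i(t)\|\ge\alpha-2\omega\ge6\omega,\qquad i\in\Lambda,\ t\le k.\tag{20}$$

Every true block was selected before time $\min(k,K)$. Hence $\|\mathbf I-\mathbf C(\min(k,K))\|_2\le\lambda/(6\omega)$, and (9) yields $\|\mathbf E(k)\|_2\le(\lambda/(6\omega)+\varepsilon)\sigma$. By (12), every false block satisfies

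$$\|\mathbf p^j(k)\|\le\nu+\varepsilon\omega+\lambda/6<\lambda,$$

so it is not selected at time $k$. By induction, no false block is ever selected.

Convergence to a minimizer and (11) follow from Lemma 2, as in Theorem 1. Finally, $\alpha-2\omega\ge3\alpha/4>\lambda$, so (20) shows that every true row of the limit is nonzero. ■
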